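\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Lb}{\mathcal{L}_{\beta}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Global Convergence of Parallelizable Riemannian ADMM\\ without a Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pose graph optimization can be solved vertex by vertex with the parallelizable Riemannian ADMM (PRADMM) of Chen, Cui, Han and Qi. Their main theorem states that, for a sufficiently large penalty and any dual step size in $(0,2)$, bounded iterates have finite length and converge to a stationary point, provided that a certain Lyapunov function has the Kurdyka--\L ojasiewicz (K\L) property. We give a short, self-contained proof that constructs no Lyapunov function. We apply the desingularizing function to the tail sum of the squared primal--dual steps, which decreases by definition. Finite length then follows from one telescoping inequality. The proof covers the whole parameter range of the original theorem and uses fewer hypotheses. In particular, it needs the K\L{} property only for the augmented Lagrangian and only at one cluster point.
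\end{abstract}

\section{Introduction}

Pose graph optimization (PGO) recovers the positions and orientations of a robot from noisy relative measurements, and is a standard component of simultaneous localization and mapping \citep{lu1997}. \citet{chen2026} duplicate the rotation and translation variables and obtain PRADMM, a four-block proximal ADMM whose subproblems separate over the vertices. Their Theorem~2 establishes convergence of the whole sequence for every dual step size $\tau\in(0,2)$.

The proof of that theorem is long, mainly because the augmented Lagrangian need not decrease along the iteration. Memory terms are added to restore monotonicity. The corrected function must then be bounded below, differentiated, and carried through a K\L{} argument with delayed terms. We show that the correction can be omitted, and with it all three tasks.

\subsection{Related Work}

\subsubsection*{Pose Graph Optimization}
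Established solvers use sparse nonlinear least squares \citep{kummerle2011} or semidefinite relaxation \citep{rosen2019}. Among splitting methods, PieADMM \citep{chen2025} separates the rotations across vertices, and PRADMM separates the translations as well. We leave the model and the algorithm unchanged.

\subsubsection*{Non-convex and Riemannian ADMM}
In the setting of \citet{wang2019}, where $\tau=1$ and there are no proximal terms, the augmented Lagrangian is itself a descent function. For proximal ADMM with $\tau\in(0,2)$, \citet{goncalves2017} obtained complexity bounds, and \citet{bot2020} and \citet{yashtini2021} proved finite length. The last two papers and \citet{chen2026} are the closest earlier work. All three build a monotone regularization of the augmented Lagrangian and apply the K\L{} inequality to it (Table~\ref{tab}). More recently, \citet{lin2026} treated two nonsmooth blocks by bounding the cumulative dual ascent. They use a residual-augmented Lyapunov function and assume a K\L{} exponent for the original objective at one cluster point.

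Our one-step estimates come from this literature. The recursion for the dual step appears in \citet{bot2020}. Its treatment without a case distinction on $\tau$, and the gradient bound, have counterparts in \citet{yashtini2021}. Recovering the multiplier from the second and fourth blocks together is the idea of \citet{chen2026}, and we keep their constants so that the parameter ranges can be compared directly. We prove all of these estimates below.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Analysis & Space & Monotone quantity & K\L{} property assumed for\\
\midrule
\citet{bot2020} & Euclidean & regularized $\Lb$ & regularized $\Lb$\\
\citet{yashtini2021} & Euclidean & regularized $\Lb$ & regularized $\Lb$\\
\citet{chen2026} & Riemannian & regularized $\Lb$ & regularized $\Lb$\\
Theorem~\ref{thm:global} & Riemannian & tail of squared steps & $\Lb$, at one point\\
\bottomrule
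\end{tabular}
\caption{Finite length proofs for proximal ADMM with $\tau\in(0,2)$. Here $\Lb$ is the augmented Lagrangian.}
\label{tab}
\end{table}

\subsubsection*{K\L{} Arguments}
The classical argument for descent methods, including the induction that traps the iterates near one cluster point, is found in \citet{absil2005} and \citet{attouch2013}. Extensions without monotonicity cover nonmonotone line searches \citep{qian2024,liu2026} and errors satisfying summability conditions \citep{qiu2024}. The idea of working with a tail comes from evolution equations: \citet{feireisl2000} deduce that a function is integrable from a power-type bound on the tail integral of its square. Our last step is a discrete version of that idea for a general desingularizing function.

\subsection{Main Contributions}
\begin{itemize}
\item We prove the global convergence theorem of \citet{chen2026} from one summed energy estimate, one gradient bound and one telescoping inequality. No external convergence result is invoked. Remark~\ref{rem:compare} lists the steps that disappear.
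\item The statement becomes slightly stronger. One of the two penalty thresholds is dropped, the objective need not be bounded below, three proximal matrices may be singular, and the K\L{} hypothesis is weakened. The original statement is recovered in Corollary~\ref{cor:original}.
\end{itemize}

\section{Model}

Let $x=(x_1,x_2,x_3,x_4)$ with $x_1,x_2\in\R^{n_1}$ and $x_3,x_4\in\R^{n_3}$, and let $\cM$ be a smooth embedded submanifold of $\R^{n_1}$. The problem analyzed by \citet{chen2026} is
\begin{equation}\label{eq:model}
\min_x\ f(x)+g(x_1,x_2)\qquad\text{s.t.}\quad Ax:=(x_1-x_2,\;x_3-x_4)=0,\quad x_1\in\cM .
\end{equation}
In PGO, the blocks are the unit quaternions $\tilde p_i$, their unconstrained copies $\tilde q_i$, the translations $\tilde t_i$ (written as pure quaternions), and their copies $\tilde s_i$. Then $\cM$ is a product of spheres, and measurements $(\tilde q_{ij},\tilde t_{ij})$ on an edge set $\mathcal E$ give
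\[
f=\sum_{(i,j)\in\mathcal E}\|\tilde t_j-\tilde s_i-\tilde q_i\tilde t_{ij}\tilde p_i^{*}\|_{\Sigma_1}^2,
\qquad
g=\sum_{(i,j)\in\mathcal E}\|\tilde p_j^{*}\tilde q_i\tilde q_{ij}-1\|_{\Sigma_2}^2,
\]
with weights $\Sigma_1,\Sigma_2\succeq0$. These are polynomials that are convex in each block. Our results concern the general problem \eqref{eq:model}.

\section{Algorithm}

Write $y=(x,\lambda)$ with $\lambda\in\R^{n_1+n_3}$, and let $\cY=\{y:x_1\in\cM\}$. For $\beta>0$, set
\[
\Lb(y)=f(x)+g(x_1,x_2)-\langle\lambda,Ax\rangle+\frac\beta2\|Ax\|^2 .
\]
Fix $\tau\in(0,2)$, symmetric matrices $H_1,\dots,H_4\succeq0$, and $y^0\in\cY$. Iteration $k\ge1$ of PRADMM is
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
x_i^{k}&\in\argmin_{x_i}\ \Lb(x_{<i}^{k},x_i,x_{>i}^{k-1},\lambda^{k-1})+\tfrac12\|x_i-x_i^{k-1}\|_{H_i}^2,\qquad i=1,\dots,4,\\
\lambda^{k}&=\lambda^{k-1}-\tau\beta Ax^{k}.
\end{aligned}
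\right.
\end{equation}
The first minimization is over $\cM$, and the others are unconstrained. We denote the intermediate points of this iteration by
\[
x^{k,i}=(x_{\le i}^{k},x_{>i}^{k-1}),\qquad y^{k,i}=(x^{k,i},\lambda^{k-1}),\qquad i=0,\dots,4 .
\]
In particular, $y^{k,0}=y^{k-1}$ and $x^{k,4}=x^k$.

\section{Convergence Analysis}\label{sec:conv}

For any sequence, put $\Delta u^k=u^k-u^{k-1}$. The analysis involves three scalar sequences:
\[
\Lb^k=\Lb(y^k),\qquad d_k=\|\Delta y^k\|,\qquad T_k=\sum_{j\ge k}d_j^2 .
\]
Let $\underline\kappa_i$ and $\overline\kappa_i$ be the least and greatest eigenvalues of $H_i$, and set
\[
\rho=|1-\tau|<1,\qquad \alpha=\frac{\tau}{(1-\rho)^2}.
\]

\begin{assumption}\label{ass}
The data and the iterates of \eqref{eq:alg} satisfy the following conditions.
\begin{itemize}
\item[(i)] The functions $f$ and $g$ are $C^1$ on their ambient Euclidean spaces, and $f+g$ is convex in each of $x_2,x_3,x_4$ separately.
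\item[(ii)] The sequence $\{y^k\}$ is bounded. On a set containing all the points $x^{k,i}$, the gradients $\nabla f$ and $\nabla g$ have Lipschitz constants $L_f$ and $L_g$.
\item[(iii)] We have $\beta h_i>\alpha c_i$ for $i=1,\dots,4$, where $h_1=\underline\kappa_1/2$, $h_i=\underline\kappa_i+\beta/2$ for $i\ge2$, and
\[
c_1=7L_f^2+4L_g^2,\qquad c_2=c_1+8\overline\kappa_2^2,\qquad c_3=7L_f^2,\qquad c_4=c_3+6\overline\kappa_4^2 .
\]
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:ass}
The hypotheses of \citet[Theorem~2]{chen2026} imply Assumption~\ref{ass}. Items (i) and (ii) follow from parts (ii) and (v) of their Assumption~1 and their boundedness hypothesis. (Their displayed Lipschitz inequality has a stray square. We read it in the usual sense, as their proofs do.) They also require $H_i\succ0$ and $\beta>\max\{\beta',\beta''\}$ for two explicit thresholds, the second of which is
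\[
\beta''=\alpha\max\Big\{\frac{2c_1}{\underline\kappa_1},\ \frac{c_2}{\underline\kappa_2},\ \frac{c_3}{\underline\kappa_3},\ \frac{c_4}{\underline\kappa_4}\Big\}.
\]
The inequality $\beta>\beta''$ alone gives (iii).
\end{remark}

\subsection{Subsequential Convergence}

A single iteration may increase $\Lb$. Over a range of iterations, however, the primal descent outweighs the dual ascent, up to an error that depends only on the first step.

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{ass}, there are $a,b>0$ such that
\[
\sum_{k=m}^{N}d_k^2\le a\,(\Lb^m-\Lb^N)+b\,d_m^2\qquad\text{for all }1\le m<N .
\]
\end{lemma}

The gradient at an iterate is controlled by the step that produced it.

\begin{lemma}\label{lem:grad}
Under Assumption~\ref{ass}, there is $C>0$ such that $\|\grad\Lb(y^k)\|\le Cd_k$ for all $k\ge1$.
\end{lemma}

From now on, we enlarge $C$ so that $C\ge a+b$. Passing to the limit in the two lemmas gives the next result.

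\begin{theorem}\label{thm:sub}
Under Assumption~\ref{ass}, every cluster point $y^*$ of $\{y^k\}$ satisfies
\begin{equation}\label{eq:tail}
T_k\le C\max\{\Lb^k-\Lb(y^*),\ d_k^2\}\qquad\text{for all }k\ge1 .
\end{equation}
Moreover, $T_k\to0$, $d_k\to0$, and all cluster points in $\cY$ are stationary for $\Lb$.
\end{theorem}

\subsection{Global Convergence}

Inequality \eqref{eq:tail} leaves two possibilities at each iteration. If the tail is controlled by the gap in $\Lb$, the K\L{} inequality bounds $d_k$ below in terms of $T_k$. If the tail is controlled by $d_k^2$, such a bound is immediate. Since $T_k-T_{k+1}=d_k^2$, either lower bound turns into a telescoping upper bound on $d_k$.

\begin{theorem}[Finite length]\label{thm:global}
Under Assumption~\ref{ass}, let $\Lb$ have the Riemannian K\L{} property at some cluster point $y^*\in\cY$ of $\{y^k\}$. Then
\begin{itemize}
\item[(i)] $\displaystyle\sum_{k\ge1}\big(\|x^{k+1}-x^k\|+\|\lambda^{k+1}-\lambda^k\|\big)<\infty$;
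\item[(ii)] $(x^k,\lambda^k)\to y^*$, and $y^*$ is stationary for $\Lb$.
\end{itemize}
\end{theorem}

\citet{chen2026} place their K\L{} hypothesis on a function $\Psi:\cY\times\cY\to\R$. Up to the order of its arguments, it has the form
\begin{equation}\label{eq:Psi}
\Psi(y,y')=\Lb(y)+Q(y-y')
\end{equation}
for a particular quadratic form $Q$. Restriction to the diagonal shows that their hypothesis implies ours, whatever $Q$ is.

\begin{corollary}\label{cor:original}
Under Assumption~\ref{ass}, let a function of the form \eqref{eq:Psi} have the Riemannian K\L{} property at every cluster point of $\{(y^k,y^{k-1})\}$. Then both conclusions of Theorem~\ref{thm:global} hold for some $y^*\in\cY$. In particular, Theorem~2 of \citet{chen2026} holds.
\end{corollary}

\begin{remark}\label{rem:compare}
In the original proof, the decrease of $\Psi$ controls only $\|\Delta x^k\|^2$, whereas its gradient bound also involves $\|\Delta x^{k-1}\|$ and $\|\Delta\lambda^k\|$. That mismatch requires a second, unsquared estimate of the dual step, which Remark~2 of that paper identifies as the main obstacle for $\tau\ne1$. Here the decrease of $T_k$ and the gradient bound involve the same quantity $d_k$, so the obstacle does not arise. We also dispense with
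\begin{itemize}
\item the choice of weight matrices for $\Psi$ and the proof of its monotonicity;
\item the lower bound on $\Psi$, which is the reason for the threshold $\beta'$;
\item the estimate of $\grad\Psi$ along the iterates and the blockwise passage to the limit;
\item the uniformized K\L{} lemma and the constancy of $\Psi$ on the cluster set.
\end{itemize}
\end{remark}

\section{Conclusion}

Convergence of PRADMM for $\tau\in(0,2)$ does not require a monotone merit function. It is enough that the tail of the squared steps is bounded by the current gap in $\Lb$ or by the current squared step, and that the step controls the gradient. The finite length argument uses no other property of the algorithm. As in the original theorem, boundedness of the iterates remains a hypothesis.

\clearpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\noindent Appendix~\ref{app:prelim} fixes the terminology. Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:conv} in the order stated.

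\section{Notation and Preliminaries}\label{app:prelim}

Vector norms are Euclidean, $\|u\|_H^2=\langle u,Hu\rangle$, and $\nabla_i$ is the partial gradient in $x_i$. Submanifolds carry the induced metric and topology. For a $C^1$ function $\sigma$, the Riemannian gradient $\grad\sigma(y)$ is the orthogonal projection of $\nabla\sigma(y)$ onto the tangent space at $y$, and it depends continuously on $y$. On $\cY$, the projection affects only the $x_1$ component.

A point $y\in\cY$ is \emph{stationary} for $\Lb$ if $\grad\Lb(y)=0$. Since $\nabla_\lambda\Lb=-Ax$, this is exactly the KKT system of \eqref{eq:model}.

\begin{definition}[\citealp{huang2022}, in the $C^1$ case]\label{def:KL}
A $C^1$ function $\sigma$ on a Riemannian manifold has the \emph{Riemannian K\L{} property} at a point $y^*$ of that manifold if there are a neighborhood $U$ of $y^*$, a number $\eta\in(0,\infty]$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ as follows: $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and
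\[
\varphi'\big(\sigma(y)-\sigma(y^*)\big)\,\|\grad\sigma(y)\|\ge1
\quad\text{whenever } y\in U \text{ and } 0<\sigma(y)-\sigma(y^*)<\eta .
\]
\end{definition}

\section{Proofs for Section~\ref{sec:conv}}\label{app:proofs}

Let $P_1^k$ be the orthogonal projection onto the tangent space of $\cM$ at $x_1^k$, and let $P_i^k$ be the identity for $i\ge2$. The minimizers in \eqref{eq:alg} satisfy
\begin{equation}\label{eq:opt}
P_i^k\big(\nabla_i\Lb(y^{k,i})+H_i\Delta x_i^k\big)=0,\qquad i=1,\dots,4,\quad k\ge1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:energy}}

\begin{proof}
Put $X_i=\sum_{k=m+1}^N\|\Delta x_i^k\|^2$, $\Lambda=\sum_{k=m+1}^N\|\Delta\lambda^k\|^2$, and $c=\max_ic_i$.

\emph{Primal steps.} Each block update satisfies $\Lb(y^{k,i-1})-\Lb(y^{k,i})\ge h_i\|\Delta x_i^k\|^2$. For $i=1$, compare the minimizer with $x_1^{k-1}\in\cM$. For $i\ge2$, the function $\Lb$ is $\beta$-strongly convex in $x_i$, so by \eqref{eq:opt} the difference is at least $\|\Delta x_i^k\|_{H_i}^2+\frac\beta2\|\Delta x_i^k\|^2$. The dual update raises $\Lb$ by $-\langle\Delta\lambda^k,Ax^k\rangle=\|\Delta\lambda^k\|^2/(\tau\beta)$. Summing gives
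\begin{equation}\label{eq:primal}
\sum_i h_iX_i\le\Lb^m-\Lb^N+\frac{\Lambda}{\tau\beta}.
\end{equation}

\emph{Dual steps.} Define $z^k=(z_2^k,z_4^k)$ by
\[
z_2^k=\nabla_2f(x^{k,2})+\nabla_2g(x_1^k,x_2^k)+H_2\Delta x_2^k,
\qquad
z_4^k=\nabla_4f(x^k)+H_4\Delta x_4^k .
\]
Conditions \eqref{eq:opt} for $i=2,4$ say that $\beta Ax^k=\lambda^{k-1}+z^k$. Hence $\lambda^k=(1-\tau)\lambda^{k-1}-\tau z^k$, and for $k\ge2$ we get $\|\Delta\lambda^k\|\le\rho\|\Delta\lambda^{k-1}\|+\tau\|\Delta z^k\|$. Convexity of the square, with weights $\rho$ and $1-\rho$, yields
\begin{equation}\label{eq:rec}
\|\Delta\lambda^k\|^2\le\rho\|\Delta\lambda^{k-1}\|^2+\frac{\tau^2}{1-\rho}\|\Delta z^k\|^2 .
\end{equation}
The vector $\Delta z_2^k$ is a sum of four terms: two gradient differences, $H_2\Delta x_2^k$, and $-H_2\Delta x_2^{k-1}$. Likewise, $\Delta z_4^k$ is a sum of three. By Cauchy--Schwarz,
\begin{align*}
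\|\Delta z_2^k\|^2&\le4L_f^2\|(\Delta x_1^k,\Delta x_2^k,\Delta x_3^{k-1},\Delta x_4^{k-1})\|^2
+4L_g^2\|(\Delta x_1^k,\Delta x_2^k)\|^2
+4\overline\kappa_2^2\|(\Delta x_2^k,\Delta x_2^{k-1})\|^2,\\
\|\Delta z_4^k\|^2&\le3L_f^2\|\Delta x^k\|^2+3\overline\kappa_4^2\|(\Delta x_4^k,\Delta x_4^{k-1})\|^2 .
\end{align*}
In these two lines, the coefficients of $\|\Delta x_i^k\|^2$ and $\|\Delta x_i^{k-1}\|^2$ add up to $c_i$. When we sum over $m<k\le N$, the only terms outside that range have index $m$. Therefore $\sum_{k=m+1}^N\|\Delta z^k\|^2\le\sum_ic_iX_i+c\,d_m^2$, and similarly $\sum_{k=m+1}^N\|\Delta\lambda^{k-1}\|^2\le\Lambda+d_m^2$. Summing \eqref{eq:rec} and solving for $\Lambda$, we obtain
\begin{equation}\label{eq:dual}
\Lambda\le\tau\alpha\sum_ic_iX_i+C_0d_m^2,\qquad C_0:=\frac{\rho}{1-\rho}+\tau\alpha c .
\end{equation}

\emph{Combination.} By Assumption~\ref{ass}(iii), $\mu:=\min_i(h_i-\alpha c_i/\beta)$ is positive. Substituting \eqref{eq:dual} into \eqref{eq:primal} gives
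\[
\mu\sum_iX_i\le\Lb^m-\Lb^N+\frac{C_0}{\tau\beta}d_m^2 .
\]
By \eqref{eq:dual} again,
\[
\sum_{k=m}^Nd_k^2=d_m^2+\sum_iX_i+\Lambda\le(1+\tau\alpha c)\sum_iX_i+(1+C_0)d_m^2 .
\]
The lemma follows with $a=(1+\tau\alpha c)/\mu$ and $b=1+C_0+aC_0/(\tau\beta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grad}}

\begin{proof}
Since $\Lb$ is $f+g$ plus a quadratic form, $\nabla\Lb$ has a Lipschitz constant $\ell$ on the set of all points $y^k$ and $y^{k,i}$. Also, $\|y^k-y^{k,i}\|\le d_k$. Thus \eqref{eq:opt} gives $\|P_i^k\nabla_i\Lb(y^k)\|\le(\ell+\overline\kappa_i)d_k$ for each $i$. The remaining component of $\grad\Lb(y^k)$ is $-Ax^k=\Delta\lambda^k/(\tau\beta)$, whose norm is at most $d_k/(\tau\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}

\begin{proof}
In Lemma~\ref{lem:energy}, let $N\to\infty$ along a subsequence with $y^N\to y^*$. By continuity, $T_m\le a(\Lb^m-\Lb(y^*))+b\,d_m^2$, which implies \eqref{eq:tail}. A cluster point exists by boundedness, so $T_1<\infty$. Hence $T_k\to0$ and $d_k\to0$. Stationarity follows from Lemma~\ref{lem:grad} and the continuity of $\grad\Lb$ on $\cY$.
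\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

\begin{proof}
Write $\Lb^*=\Lb(y^*)$ and take $U,\eta,\varphi$ from Definition~\ref{def:KL}. After shrinking $U$, we may assume that $U=\{y\in\cY:\|y-y^*\|<\varepsilon\}$ and that $\Lb<\Lb^*+\eta$ on $U$. On $[0,C\eta)$, define
\[
\theta(t)=C^2\varphi(t/C)+2\sqrt{Ct},
\qquad\text{so that}\qquad
\theta'(t)=C\varphi'(t/C)+\sqrt{C/t}\quad(t>0).
\]
This function is continuous, concave and nonnegative, and $\theta(0)=0$. We claim that
\begin{equation}\label{eq:telescope}
d_k\le\theta(T_k)-\theta(T_{k+1})\qquad\text{whenever }y^k\in U\text{ and }T_k<C\eta .
\end{equation}
This is trivial if $d_k=0$, so let $d_k>0$. Then $T_k>0$. If $T_k\le Cd_k^2$, we have $\sqrt{C/T_k}\,d_k\ge1$. Otherwise \eqref{eq:tail} gives $0<T_k/C\le\Lb^k-\Lb^*<\eta$. As $\varphi'$ is nonincreasing, Lemma~\ref{lem:grad} and the K\L{} inequality then yield
\[
C\varphi'(T_k/C)\,d_k\ge\varphi'(\Lb^k-\Lb^*)\,\|\grad\Lb(y^k)\|\ge1 .
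\]
In both cases $\theta'(T_k)d_k\ge1$. By concavity,
\[
\theta(T_k)-\theta(T_{k+1})\ge\theta'(T_k)(T_k-T_{k+1})=\theta'(T_k)d_k^2\ge d_k,
\]
which proves \eqref{eq:telescope}.

Since $T_k$ decreases to $0$ and $y^*$ is a cluster point, we can choose $K\ge1$ with $T_K<C\eta$ and
\[
\|y^K-y^*\|+\theta(T_K)+\sqrt{T_K}<\varepsilon .
\]
In particular, $y^K\in U$. If $y^K,\dots,y^N\in U$, then \eqref{eq:telescope} gives $\sum_{k=K}^Nd_k\le\theta(T_K)$. We also have $d_{N+1}\le\sqrt{T_K}$, so the triangle inequality gives $y^{N+1}\in U$. By induction, $y^k\in U$ for all $k\ge K$, and therefore $\sum_{k\ge K}d_k\le\theta(T_K)$.

This proves (i), because $\|\Delta x^k\|+\|\Delta\lambda^k\|\le\sqrt2\,d_k$. The sequence is thus Cauchy and converges to its cluster point $y^*$, which is stationary by Theorem~\ref{thm:sub}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}

\begin{proof}
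Let $y^*$ be a cluster point of $\{y^k\}$. Since $d_k\to0$, the pair $(y^*,y^*)$ is a cluster point of $\{(y^k,y^{k-1})\}$. By hypothesis, it is a point of $\cY\times\cY$ at which $\Psi$ has the K\L{} property. A quadratic form and its gradient vanish at the origin, so
\[
\Psi(y,y)=\Lb(y),\qquad\grad\Psi(y,y)=\big(\grad\Lb(y),\,0\big)\qquad\text{for all }y\in\cY .
\]
The K\L{} inequality for $\Psi$ at the points $(y,y)$ near $(y^*,y^*)$ is therefore the K\L{} inequality for $\Lb$ near $y^*$, and Theorem~\ref{thm:global} applies. The last assertion follows from Remark~\ref{rem:ass}.
\end{proof}

\end{document}
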